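# The convergence rate of a three-term Dai–Liao conjugate gradient method at a degenerate minimizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lotfi and Hosseini added a third term to the MLS-DL conjugate gradient method and observed that it became faster. We prove a gain of this kind for convex functions whose Hessian is comparable to $\|x-x^*\|^{p-2}I$, $p>2$, with a matching bound on the third derivative. The Dai–Liao parameter is fixed, the Armijo constant is small, and each step is a strong Wolfe step with a uniformly random final slope. The three-term method then reaches accuracy $\varepsilon$ in $O(\log^3(1/\varepsilon))$ expected iterations. For polynomials and nondegenerate starting points near $x^*$, its error is $\exp(-\Theta(\sqrt k))$ in probability. The two-term MLS-DL and Dai–Liao methods have error $k^{-2p/(p-2)+o(1)}$, with probability tending to one as the starting point approaches $x^*$ at a positive angle to its gradient. Over all strong Wolfe steps, the worst-case rate of the three-term method is only $\Theta(k^{-p/(p-2)})$.

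*2020 Mathematics Subject Classification.* 90C30, 65K05.

*Keywords.* Three-term conjugate gradient method; Dai–Liao parameter; Degenerate minimizer; Convergence rate.

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be a smooth function with gradient $g$. A conjugate gradient (CG) method for minimizing $f$ computes

$$x_{k+1}=x_k+\alpha_kd_k,\tag{1}$$

$$d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1},\tag{2}$$

where $g_k=g(x_k)$. Writing $f_k=f(x_k)$, we require the strong Wolfe conditions

$$f_{k+1}-f_k\le\delta\alpha_kg_k^Td_k,\tag{3}$$

$$|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|,\tag{4}$$

with $0<\delta<\frac12$ and $\delta<\sigma<1$.

Dai and Liao (DL) [3] corrected the Hestenes–Stiefel (HS) parameter [2] by a term with a constant weight $t>0$. Cheng et al. [5] attached the same term to a modified Liu–Storey (MLS) parameter, whose numerator comes from [4], and obtained the MLS-DL method. Lotfi and Hosseini [1] then added a third term to the direction, following [6, 7]. They proved that the resulting TMLS-DL method is globally convergent, and r-linearly convergent for uniformly convex functions. It also outperformed MLS-DL in their experiments.

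The theory in [1] does not distinguish the speeds of these two methods, and it gives no rate when the Hessian is singular at the solution. We ask whether the third term can change the order of convergence. It can, at a minimizer where the Hessian vanishes like $\|x-x^*\|^{p-2}$, $p>2$. Under Assumptions 3.1 and 3.2 below, we prove the following.

- With arbitrary strong Wolfe steps, the error of TMLS-DL is $O(k^{-p/(p-2)})$, and this order is attained (Theorem 3.2).
- With the random line search of Section 2, it decreases faster than every power of $k$ (Theorem 4.3). For polynomials and nondegenerate starting points near $x^*$, it is $\exp(-\Theta(\sqrt k))$ in probability (Theorem 4.4).
- With the same line search and a nondegenerate starting point near $x^*$, the errors of DL and MLS-DL are $k^{-2p/(p-2)+o(1)}$ with high probability (Theorem 5.2).

Earlier work on the DL parameter mainly concerns descent, conditioning and adaptive choices of $t$; see [8, 9, 10]. Das Gupta et al. [11] obtained worst-case rates for classical CG methods, assuming strong convexity and exact line searches. For degenerate minimizers, Davis et al. [12] reached accuracy $\varepsilon$ with $O(\log^2(1/\varepsilon))$ gradient evaluations under fourth-order growth. They allow Hessians of nonzero rank, which we do not, but their method is a gradient method with a specially designed schedule of Polyak steps. We know of no earlier exact rate for a DL-type method at a degenerate minimizer, and of no earlier proof that the third term of [1] improves the rate.

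The study of CG methods through the angle between $d_k$ and $-g_k$ goes back to Powell [13]. Random step lengths were used for steepest descent in [14]. Our probabilistic arguments use the Lyapunov function method described in [15].

Section 2 states the methods. Section 3 treats arbitrary Wolfe steps, Section 4 treats random steps, and Section 5 deals with the two-term methods.

## 2. Motivation and algorithm

Put $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. For a fixed $t>0$, let

$$\beta_k=\beta_k^0-t\frac{g_k^Ts_{k-1}}{d_{k-1}^Ty_{k-1}},\tag{5}$$

where $\beta_k^0$ is one of

$$\beta_k^{HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},\qquad \beta_k^{MLS}=\frac{g_k^T\big(g_k-\frac{\|g_k\|}{\|g_{k-1}\|}g_{k-1}\big)}{-d_{k-1}^Tg_{k-1}}.$$

Used in (2), these choices give DL and MLS-DL. The TMLS-DL method takes $\beta_k^0=\beta_k^{MLS}$ and

$$d_k=-g_k+\beta_k\Big(d_{k-1}-\frac{g_k^Td_{k-1}}{\|g_k\|^2}g_k\Big).\tag{6}$$

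The error of a line search is measured by $\ell_k=g_{k+1}^Td_k/|g_k^Td_k|$. For our functions, the steps satisfying (3) and (4) correspond bijectively to an interval of values of $\ell_k$, which we call *admissible*. The *random line search* draws $\ell_k$ uniformly from this interval, conditionally on the past. It models a search whose remaining error is unpredictable. We count iterations, not the work inside the search.

**Algorithm 2.1.** *TMLS-DL with the random line search*

*Step 0:* Choose $x_0,t,\delta,\sigma$. Set $d_0=-g_0$ and $k=0$.

*Step 1:* Stop if $g_k=0$.

*Step 2:* Draw $\ell_k$ and take the corresponding step length $\alpha_k$.

*Step 3:* Compute $x_{k+1}$ by (1) and increase $k$ by one.

*Step 4:* Compute $d_k$ by (5) and (6), and return to Step 1.

When discussing one iteration, we omit the index $k$ and use a prime for $k+1$. A hat denotes normalization to unit length. Let $\theta$ be the angle between $d$ and $-g$, and $\psi$ the angle between $d$ and $g'$. Define

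$$u=\hat d,\quad h=\|s\|,\quad T=\sec\theta,\quad \tau=\tan\theta,\quad \rho=\frac{\|g'\|}{\|g\|},\quad \lambda=\frac{s^Ty}{h^2},\quad Q=\frac t\lambda .$$

The definition of $\ell$ gives

$$\cos\psi=\frac{\ell}{\rho T},\qquad \lambda h=\frac{(1+\ell)\|g\|}{T}.\tag{7}$$

By (5), the number $b=\beta'\|d\|/\|g'\|$ satisfies

$$b=W-Q\cos\psi,\qquad W^{MLS}=\frac{T(\|g'\|-\hat g^Tg')}{\|g\|},\qquad W^{HS}=\frac{T\,y^T\hat g'}{(1+\ell)\|g\|}.\tag{8}$$

Resolving $d'$ along and orthogonally to $g'$, we obtain

$$\tau'=|b|\sin\psi\ \text{ for (6)},\qquad \tau'=\frac{|b|\sin\psi}{1-b\cos\psi}\ \text{ for (2)}.\tag{9}$$

The second formula requires a positive denominator.

These formulas suggest the results. Near a degenerate minimizer $Q$ is large, and an iteration reduces $f-\min f$ by a fraction of order $T^{-2}$. For large $\tau$, the two recurrences are approximately

$$\tau'=\frac{Q|\ell|}{\tau}\qquad\text{and}\qquad \tau'=\frac{Q|\ell|\,\tau}{\tau^2+Q\ell^2}.$$

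The second attracts $\tau$ to the scale $\sqrt Q$, where progress is slow. The first is an involution for fixed $Q|\ell|$, so $\log\tau_{2k}$ behaves like a random walk without drift. This walk repeatedly returns to a region where a good step is taken.

## 3. Convergence Analysis

We translate the problem so that $x^*=0$ and $f(0)=0$.

**Assumption 3.1.** The function $f$ is convex, of class $C^2$, and of class $C^3$ away from its minimizer $0$. There are $p>2$ and $0<m_1\le m_2$ such that

$$m_1\|x\|^{p-2}I\preceq\nabla^2f(x)\preceq m_2\|x\|^{p-2}I,\qquad \|\nabla^3f(x)\|\le m_2\|x\|^{p-3}$$

for all $x\ne0$ in a level set $\mathcal L=\{f\le\bar f\}$ containing $x_0$.

**Assumption 3.2.** We have $\sigma<1-2\delta$, and the exact step along every descent direction from a point of $\mathcal L$ satisfies (3).

Assumption 3.1 holds near the origin for every convex polynomial whose lowest homogeneous part has degree $p>2$ and a positive definite Hessian away from $0$. The proof of Lemma 3.1 shows that Assumption 3.2 holds for all sufficiently small $\delta$. For $f=(x^TAx)^2$ with $A\succ0$, the exact step satisfies (3) whenever $\delta\le\frac14$. Thus the values $\delta=0.01$ and $\sigma=0.1$ of [1] are allowed for this function.

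Both assumptions are in force from now on. The positive constants $c,C$, and those in $\asymp$, depend only on $p,m_1,m_2,\delta,\sigma$ and, when $f$ is a polynomial, its degree. The same applies to $O(\cdot)$ in estimates for one iteration. We put

$$r=\|x\|,\qquad \Delta_k=\log\frac{f_k}{f_{k+1}},\qquad q_k=t\,f_k^{-(p-2)/p}.$$

The sequence $q_k$ is increasing, and $q_0$ is large when $x_0$ is near the minimizer. Let $S_0$ be the sine of the angle between $x_0$ and $g_0$.

**Lemma 3.1.** *Every strong Wolfe step along a descent direction has the following properties.*

*(a) $Q\asymp q$, $h\asymp r/T$, $\|y\|\le C\|g\|/T$, $\rho\le C$ and $|W|\le C$. Moreover, $\omega:=\rho TW^{MLS}\in[0,C]$.*

*(b) $cT^{-2}\le\Delta\le CT^{-2}\log(e/|\ell|)$.*

*(c) The admissible interval contains $[-\sigma,0]$. On it, $0\le d\ell/dh\le CT/r$, and $g'$ is Lipschitz in $\ell$ with constant $C\|g\|/T$.*

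*(d) There is a constant $T_*$ such that, for $T\ge T_*$, the admissible interval is $[-\sigma,\sigma]$, $\Delta\le CT^{-2}$ and $d\ell/dh\asymp T/r$. In this case each of*

$$\rho,\qquad\sin\psi,\qquad\|x'\|/r,\qquad\lambda/(u^T\nabla^2f(x)u)$$

*equals $1+O(1/T)$ and lies in $[\frac12,2]$.*

*Proof.* Integration along rays gives $f\asymp r^p$, $\|g\|\asymp r^{p-1}$ and $\hat x^T\hat g\ge c$. Since $f'\le f$, all points of the segment $[x,x']$ have norm at most $Cr$. On an initial fixed fraction of the segment the norm is at least $r/2$. Hence $\lambda\asymp r^{p-2}$ and $\|y\|\le Cr^{p-2}h$. For an exact step, the same observation gives

$$f-f'=\int_0^1w\,s^T\nabla^2f(x+ws)s\,dw\ge c\lambda h^2=c|g^Ts|,$$

which justifies the claim about small $\delta$.

Part (a) now follows from (7), (8) and

$$0\le W^{MLS}=\tfrac12T\rho\|\hat g'-\hat g\|^2\le\frac{T\|y\|^2}{2\|g\|^2}\le\frac CT.$$

By (3) and convexity, $f-f'\asymp h\|g\|/T\asymp f/T^2$. This gives the lower bound in (b), and $\Delta\le CT^{-2}$ for large $T$. For bounded $T$, the upper bound follows from $f'/f\asymp\rho^{p/(p-1)}$ and $\rho\ge|\ell|/T$.

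By convexity, every step shorter than the exact one satisfies (3). Writing $H'=\nabla^2f(x')$, we have

$$\frac{d\ell}{dh}=\frac{T\,u^TH'u}{\|g\|},\qquad \frac{dg'}{d\ell}=\frac{\|g\|}{T}\,\frac{H'u}{u^TH'u}\quad(x'\ne0).$$

This proves (c).

Finally, for large $T$ the Hessian varies by $O(r^{p-2}/T)$ along the step. This gives the estimates in (d), and also $f-f'=\frac12(1-\ell+O(1/T))|g^Ts|$. Since $\sigma<1-2\delta$, condition (3) is then never active at a Wolfe step. So the admissible interval is $[-\sigma,\sigma]$. □

For TMLS-DL, formulas (7)–(9) and Lemma 3.1 give

$$\tau'=\frac{\sin\psi}{\rho T}\,|Q\ell-\omega|,\tag{10}$$

$$\tau'\le C+Cq|\cos\psi|\le C(1+q),\qquad\text{and}\qquad \tau'\le C(1+q/T)\ \text{ if }T\ge T_*.\tag{11}$$

**Theorem 3.2.** *With arbitrary strong Wolfe steps, TMLS-DL satisfies $f_k=O(k^{-p/(p-2)})$. If $S_0>0$ and $q_0$ exceeds a threshold depending on $S_0$, then some choice of strong Wolfe steps gives $f_k=\Theta(k^{-p/(p-2)})$.*

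*Proof.* By (11), $\min(T,T')^2\le C(1+q)$. Lemma 3.1(b) therefore gives $q_{k+2}\ge q_k+c\min(1,q_k)$, which proves the first claim.

For the second claim, fix a small constant $\kappa>0$. We choose $\ell\in[-\sigma,0]$ so that $\tau'^2=\kappa q'$. At $\ell=0$ we have $\tau'\le C<\sqrt{\kappa q'}$. By continuity, it suffices to find a value of $\ell$ at which the inequality is reversed.

For $k=0$, we have $\|x_1\|\ge S_0\|x_0\|$. Thus $\rho\ge\rho_0:=cS_0^{p-1}$ and $q_1\le C(S_0)q_0$. At $\ell=-\min(\sigma,\rho_0/2)$, formula (10) gives $\tau_1\ge c(S_0)q_0>\sqrt{\kappa q_1}$.

For $k\ge1$, suppose that $\tau^2=\kappa q$. Then $T\ge T_*$ and $q'\le Cq$. At $\ell=-\sigma$ we obtain $\tau'\ge c\sqrt{q/\kappa}>\sqrt{\kappa q'}$.

The resulting steps satisfy $\Delta_k\le C/q_k$ for $k\ge1$, so $q_{k+1}\le q_k+C$. □

**Remark 3.3.** If the line search is exact, or if $t$ is replaced by $t_k$ with $0\le t_k\le C\|y_k\|/\|s_k\|$, then $|b|\le C$. In either case TMLS-DL converges linearly, by Lemma 3.1(b). The sublinear rates in this paper thus come from combining a fixed $t$ with an inexact search.

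## 4. Convergence Rate Analysis

We now study Algorithm 2.1. Let $\mathbb P_k$ and $\mathbb E_k$ denote conditioning on the history before $\ell_k$ is drawn. The conditional density of $\ell$ is at most $1/\sigma$, and it is at least $1/(2\sigma)$ on $[-\sigma,0]$. In particular, the algorithm almost surely never stops, and

$$\mathbb E_k\Delta\le CT^{-2}.\tag{12}$$

We use the Remez inequality [16] in the following form. If $\Pi\ne0$ is a real polynomial of degree at most $D$ and $I$ is a compact interval, then

$$\big|\{h\in I:|\Pi(h)|\le\epsilon\max_I|\Pi|\}\big|\le4|I|\,\epsilon^{1/D}.\tag{13}$$

**Lemma 4.1.** *There is a constant $q_*$ such that the following hold for $q\ge q_*$ and all $\epsilon>0$.*

*(a) $\mathbb P_k(|Q\ell-\omega|\le\epsilon q)\le C\epsilon$.*

*(b) If $f$ is a polynomial of degree $D$, then $\tau'\ge Zq\tau/T^2$ for a random variable $Z\ge0$ with $\mathbb P_k(Z\le\epsilon)\le C\epsilon^{1/(2D)}$.*

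*Proof.* For $\ell\le0$ we have $|Q\ell-\omega|\ge cq|\ell|$. For $\ell\ge0$, formula (7) gives

$$Q\ell=\frac{tTh}{\|g\|}\cdot\frac{\ell}{1+\ell}.$$

The first factor is increasing in $\ell$ and at least $cq$. So $Q\ell$ increases with slope at least $cq$.

Also, $\omega=T^2\Omega(g')/\|g\|^2$, where $\Omega(v)=\|v\|(\|v\|-\hat g^Tv)$. We have

$$\|\nabla\Omega(v)\|\le2\|v\|\|\hat v-\hat g\|\le4\|v-g\|.$$

By Lemma 3.1(a) and (c), $\omega$ is $C$-Lipschitz in $\ell$. For large $q$, the function $Q\ell-\omega$ therefore increases with slope at least $cq$ on $\ell\ge0$. This proves (a).

For (b) we may assume $\tau>0$. Choose a unit vector $v\perp u$ with $v^Tg=\|g\|\sin\theta$, and put $\Pi(h)=v^Tg(x+hu)$. Then $\Pi(0)=\|g\|\sin\theta$ and $|\Pi(h)|\le\|g'\|\sin\psi$. Apply (13) on $I=[0,Cr/T]$ and use $d\ell/dh\le CT/r$. This gives

$$\mathbb P_k(\rho\sin\psi\le\epsilon\sin\theta)\le C\epsilon^{1/D}.$$

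By (10) and $\rho\le C$, we can take

$$Z=c\,\frac{\rho\sin\psi}{\sin\theta}\cdot\frac{|Q\ell-\omega|}{q}.$$

If $Z\le\epsilon$, one of the two fractions is at most $C\sqrt\epsilon$. The bound follows. □

Introduce the logarithmic variables

$$\Lambda=\log\frac{\sigma t}{e\,u^T\nabla^2f(x)u},\qquad a=\log\tau,\qquad \bar a=\Lambda-a,\qquad z=\min(a,\bar a),\qquad\bar z=\max(a,\bar a),$$

where $a=-\infty$ is allowed. We have $\Lambda=\log q+O(1)$. Enlarge $q_*$ so that $q\ge q_*$ implies $q\ge1$ and $\Lambda\ge0$. By (11) and the monotonicity of $q_k$,

$$T\le Cq\quad\text{and}\quad\bar a\ge-C\qquad\text{whenever }q\ge q_*.\tag{14}$$

The next lemma makes the random walk precise.

**Lemma 4.2.** *There is a constant $z_*\ge1$ with the following property. If $z\ge z_*$, then $T\ge T_*$ and $q\ge q_*$. Moreover, $a'$ and $\bar a'$ differ, in some order, from $z+\xi$ and $\bar z-\xi$ by at most $\chi$, where*

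$$\mathbb E_k\chi\le Ce^{-z/2}.$$

*Here $\xi=\pm\eta$, the sign is determined by the past, and $1-\eta$ has the standard exponential distribution.*

In particular, $\mathbb E_k\xi=0$, $\mathbb E_k\xi^2=1$, and $\mathbb P_k(|\xi|>w)\le e^{-w}$ for $w\ge1$.

*Proof.* The first assertion follows from $T\ge e^z$ and $q\ge ce^{2z}$. Thus $|\ell|$ is uniform on $[0,\sigma]$, and $\eta=\log(e|\ell|/\sigma)$ has the stated distribution. By (10) and Lemma 3.1(d),

$$a'=\bar a+\eta+\zeta+O(e^{-z}),\qquad \zeta=\log\Big|1-\frac{\omega}{Q\ell}\Big|.$$

If $|\ell|\ge q^{-1/2}$, then $|\zeta|\le Cq^{-1/2}$. Lemma 4.1(a) gives $\mathbb E_k\zeta^2\le C$. Applying the Cauchy–Schwarz inequality on the remaining event, we obtain $\mathbb E_k|\zeta|\le Cq^{-1/4}\le Ce^{-z/2}$.

Let $v$ be the normalized projection of $u$ onto the orthogonal complement of $g'$. Then $\|v-u\|\le C/T$. By (6), $u'$ is within $C/T'$ of $v$ or $-v$. Since $h\le Cr/T$, Assumption 3.1 gives

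$$|\Lambda'-\Lambda|\le C(1/T+1/T').$$

By (10) and Lemma 4.1(a),

$$\mathbb P_k(\tau'\le e^{z/2})\le Ce^{z/2}T/q\le Ce^{-z/2}.$$

Hence $\mathbb E_k|\Lambda'-\Lambda|\le Ce^{-z/2}$. So $(a',\bar a')$ equals $(\bar a+\eta,a-\eta)$ up to an error of the required size. □

**Theorem 4.3.** *For $0<\varepsilon<f_0$, let $N$ be the first index at which Algorithm 2.1 has $f_N\le\varepsilon$. Put $L=\log(2+t\varepsilon^{-(p-2)/p})$. Then*

$$\mathbb EN\le CL^2\big(1+\log(f_0/\varepsilon)\big).$$

*If $f$ is a polynomial, then*

$$\mathbb EN\le CL\big(L+\log(f_0/\varepsilon)\big).$$

*Proof.* Choose $B=L+C\ge1$ so that $\Lambda_k\le B-1$ for $k<N$. Define $F$ by $F(0)=0$ and

$$\frac{dF}{dw}=(B-w)^++Be^{-w/4}\quad(w\ge0),\qquad \frac{dF}{dw}=2B\quad(w<0).$$

This function is increasing, concave and $2B$-Lipschitz, and $F(\infty)\le CB^2$. Put

$$V=F(\min(|a|,|\bar a|)).$$

Call an index $k<N$ *inner* if $z_k\ge z_0$, where the constant $z_0\ge z_*$ is chosen below.

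At an inner index, $V=F(z)$, and Lemma 4.2 gives

$$V'\le F(|z+\xi|+\chi)\le F(z+\xi)+2B\big(2(z+\xi)^-+\chi\big).$$

On $[z-1,z+1]$, the second derivative of $F$ is at most $-c(1+Be^{-z/4})$. Together with concavity and $\mathbb E_k\xi=0$, this yields

$$\mathbb E_kV'\le V-c(1+Be^{-z/4})+CBe^{-z/2}\le V-c,\tag{15}$$

once $z_0$ is large enough.

At any other index, $a<z_0$ or $\bar a<z_0$. By (11), $T\le C$ or $T'\le C$, so $\Delta_k+\Delta_{k+1}\ge c$. The number of such indices below $N$ is therefore at most

$$J=C\big(1+\log(f_0/\varepsilon)\big).$$

At each of them, $V$ increases by at most $CB^2$. Summing (15) gives $\mathbb EN\le CB^2J$, which is the first bound.

Now let $f$ be a polynomial. We claim that

$$\mathbb E_kV'\le V+CB\tag{16}$$

at every non-inner index with $q\ge q_*$. If $\tau=0$, then $V$ is maximal and (16) is trivial.

Suppose that $-\infty<a<z_0$. Then $T\le C$, and Lemma 4.1(b) and (14) give

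$$-C\le\bar a'\le a^-+\Delta+\log^+(1/Z)+C.$$

Hence $\mathbb E_k|\bar a'|\le a^-+C$. Also $a^-\le\min(|a|,|\bar a|)$, because $\Lambda\ge0$.

Suppose instead that $a\ge z_0>\bar a$. Then $T\ge T_*$ and $|\bar a|\le C$. By (10),

$$a'=\log(|Q\ell-\omega|/q)+O(1),$$

so $\mathbb E_k|a'|\le C$. In both cases Jensen's inequality gives (16).

Indices with $q<q_*$ form an initial segment and are not inner. Summing (15) and (16) from the end of that segment gives $\mathbb EN\le J+C(B^2+BJ)$. □

For polynomials, the order $\log^2(1/\varepsilon)$ is exact.

**Theorem 4.4.** *Let $f$ be a polynomial. Suppose that $q_0$ exceeds a suitable constant and that $g_0$ is not an eigenvector of $\nabla^2f(x_0)$. Then Algorithm 2.1 satisfies*

$$c\sqrt k\le\mathbb E\log\frac{f_0}{f_k}\le C\sqrt k$$

*for all sufficiently large $k$. For each $0<\kappa<1$ and all sufficiently large $k$,*

$$\mathbb P\Big(e^{-\sqrt k/\kappa}\le\frac{f_k}{f_0}\le e^{-\kappa\sqrt k}\Big)\ge1-C\kappa.$$

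*Almost surely, $f_k=\exp(-k^{1/2+o(1)})$.*

*Proof.* Theorem 4.3 and Markov's inequality give, for all sufficiently large $w$,

$$\mathbb P(\log(f_0/f_k)<w)\le Cw^2/k.\tag{17}$$

This proves the lower bound for the expectation. We prove the upper bound in three steps.

*Step 1: very small values of $\tau$ are rare.* By (14), $q\tau/T^2\ge c\min(q\tau,1)$. Put $\gamma=1/(4D)$, where $D$ is the degree of $f$. For large $q_0$, Lemma 4.1(b) gives

$$\mathbb E_j\tau_{j+1}^{-\gamma}\le Cq_j^{-\gamma}\tau_j^{-\gamma}+C\le\tfrac12\tau_j^{-\gamma}+C.$$

By hypothesis, there is a unit vector $v\perp g_0$ for which $h\mapsto v^Tg(x_0+hu_0)$ is a nonzero polynomial. The proof of Lemma 4.1(b), applied to this polynomial, shows that $\mathbb E\tau_1^{-\gamma}<\infty$. Therefore

$$M:=\sup_{j\ge1}\mathbb E\tau_j^{-\gamma}<\infty.\tag{18}$$

*Step 2: a Lyapunov inequality.* Fix a large $k$ and put $R=\sqrt k$. For a constant $z_1\ge z_*$ chosen below, let $G=0$ on $[-\infty,z_1]$ and

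$$\frac{d}{dw}G(z_1+w)=(1-w/R)^+(2-e^{-w/4})\qquad(w>0).$$

The function $G$ is nondecreasing and $2$-Lipschitz. It satisfies $0\le G\le R$ and is constant beyond $z_1+R$. The function $G(w)+w^2/R$ is convex. Its second derivative at $z_1+w$ is at least $e^{-w/4}/16$ for $0<w\le3R/4$. Treating $w\le R/2$ and $w>R/2$ separately, we obtain, for $\xi$ as in Lemma 4.2,

$$\mathbb E\,G(z_1+w+\xi)\ge G(z_1+w)+ce^{-w/4}-C/R\qquad(w\ge0),\tag{19}$$

with absolute constants.

Let $U=G(z)$, and let $j_0$ be the first index with $\log q_j\ge5R$. Since $k$ is large, $j_0\ge1$ and $\Lambda_j\ge4R$ for $j\ge j_0$. We claim that, for $j\ge j_0$,

$$\mathbb E_j\Delta_j\le C_1\Big(\mathbb E_j(U_{j+1}-U_j)+\frac{C_2}R+\mathbf 1_{\{a_j<-2R\}}\Big)\tag{20}$$

with suitable constants $C_1,C_2$. There are four cases. In the last three, $U=0\le U'$.

(i) *$z=z_1+w$ with $w\ge0$.* Since $\bar z\ge2R$, the value $G(\bar z-\xi)$ is maximal unless $|\xi|>R/2$. By Lemma 4.2 and (19),

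$$\mathbb E_jU'\ge U+ce^{-w/4}-Ce^{-z_1/2}e^{-w/2}-C/R.$$

Fix $z_1$ so large that the third term is at most half the second in absolute value. Since $\mathbb E_j\Delta\le Ce^{-w/4}$ by (12), inequality (20) follows.

(ii) *$-\Lambda/2\le a<z_1$.* Put $\gamma_1=(p-2)/(p-1)\in(0,1)$, so that $q'\asymp q\rho^{-\gamma_1}$. By (7) and (11),

$$e^{-\bar a'}\le C\frac{\tau'}{q'}\le\frac Cq+C\rho^{\gamma_1}\min\Big(1,\frac{|\ell|}\rho\Big)\le\frac Cq+C|\ell|^{\gamma_1}.$$

Thus $\bar a'\ge z_1+1$ with probability at least $c$. Lemma 4.1(b) gives $\tau'\ge cZe^{2R}$. So $a'\ge z_1+1$ outside an event whose probability tends uniformly to zero as $R\to\infty$. Hence $\mathbb E_jU'\ge c$, while $\mathbb E_j\Delta\le C$.

(iii) *$a\ge z_1>\bar a$.* Here $a\ge4R-z_1$, so $\mathbb E_j\Delta\le C/R$.

(iv) *$a<-\Lambda/2$.* Here the indicator in (20) equals one, and $\mathbb E_j\Delta\le C$.

*Step 3: summation.* By (18), (20) and $0\le U\le R$,

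$$\mathbb E\sum_{j_0\le j<k}\Delta_j\le C\big(R+k/R+kMe^{-2\gamma R}\big)\le C\sqrt k.$$

By the definition of $j_0$,

$$\sum_{j<\min(j_0,k)}\Delta_j\le\frac{5pR}{p-2}+\max_{j<k}\Delta_j.$$

The variables $\Delta_j$ have uniform exponential tails by Lemma 3.1(b), so the expected maximum is $O(\log k)$. This proves the upper bound for the expectation.

The probability estimate follows from this bound, Markov's inequality and (17). Along $k=2^i$, the same estimates and the Borel–Cantelli lemma show that, almost surely,

$$\sqrt k/i\le\log(f_0/f_k)\le i^2\sqrt k$$

for all large $i$. Since $f_k$ is decreasing, the last assertion follows. □

Some condition on $x_0$ is necessary. For $f=\|x\|^4$, all iterates lie on one line, and the convergence is linear.

## 5. Comparison with the Two-Term Methods

We now use (2) and (5), with either choice of $\beta_k^0$, and keep the random line search. Let $\nu_k$ be the distance from the origin to the line $x_k+\mathbb Rd_k$, and put $\mu_k=\nu_k/f_k^{1/p}$. Thus $\mu_0\asymp S_0$. Let $\phi_k\in[0,\pi/2]$ be the angle between the lines spanned by $d_k$ and $d_{k+1}$.

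**Lemma 5.1.** *Let $T_1$ be a sufficiently large constant, and let $q_0$ be sufficiently large. Then all directions are descent directions, and the following hold.*

*(a) $T\le C\sqrt q$, and*

$$\sin\phi\le\min\Big(1,\frac{CT}{q|\ell|}\Big),\qquad |\nu'-\nu|\le Cf'^{1/p}\sin\phi.$$

*(b) If $T\ge T_1$, then $\mu\ge c_0$ for a constant $c_0>0$, and for $0<\epsilon\le c_0/2$,*

$$\mathbb P_k(T'<T_1)\ge c\,\frac Tq,\qquad \mathbb P_k(\mu'<\epsilon)\le C\epsilon\,\frac Tq.$$

*Proof.* Since $|W|\le C$ and $Q$ is large,

$$1-b\cos\psi=1-W\cos\psi+Q\cos^2\psi\ge\tfrac12(1+Q\cos^2\psi).$$

So $d'$ is a descent direction, and (9) gives $\tau'\le C\sqrt q$.

The vector $d'/\|g'\|=-\hat g'+bu$ has length at least $|b|\sin\psi$. Its component orthogonal to $u$ has length $\sin\psi$. Hence $\sin\phi\le1/|b|$. By (7) and (8), $|b|\ge cq|\ell|/T-C$, which gives the bound on $\sin\phi$. Both search lines pass through $x'$, so $|\nu'-\nu|\le\|x'\|\phi$. This proves (a).

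Let $T\ge T_1\ge T_*$. Since $\hat x^T\hat g\ge c$ and $|u^T\hat g|=1/T$, we have $\mu\ge c_0$ when $T_1$ is large. If $|\ell|\le T/q$, then $\tau'\le2|b|\le C$, with $C$ independent of $T_1$. This proves the first probability bound.

For the second, suppose that $\mu'<\epsilon\le c_0/2$. By (a), $\mu'\ge\mu-C\sin\phi$. So $\sin\phi\ge c$, $|b|\le C$ and $|\ell|\le CT/q$.

Write $x'=\nu v+\varsigma u$, where the unit vector $v\perp u$ does not depend on $\ell$. The vectors $x'$ and $-\hat g'+bu$ span a parallelogram of area at most $C\nu'\le C\epsilon r$. Project it onto the plane of $v$ and $u$, and divide by $\nu\asymp r$. We obtain

$$\Big|W-\cos\psi+\frac\varsigma\nu\,v^T\hat g'-Q\cos\psi\Big|\le C\epsilon.\tag{21}$$

By (8) and Lemma 3.1, the first three terms are $C$-Lipschitz in $\ell$.

The last term is $Q\cos\psi=(\ell/T)(Q/\rho)$. By (7) and Lemma 3.1, the derivative of $\log(Q/\rho)$ with respect to $\ell$ is bounded by $C$. On the interval $|\ell|\le CT/q\le C/\sqrt q$, this term therefore has slope at least $cq/T\ge c\sqrt q$, which dominates the other three. So (21) confines $\ell$ to an interval of length at most $C\epsilon T/q$. □

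**Theorem 5.2.** *Suppose that $S_0>0$ and that $q_0$ exceeds a threshold depending on $S_0$. Then each of DL and MLS-DL, with the random line search, satisfies*

$$\lim_{k\to\infty}\frac{\log(1/f_k)}{\log k}=\frac{2p}{p-2}$$

*with probability at least $1-C/\log q_0$.*

*Proof.* We must show that $q_k=k^{2+o(1)}$. Lemmas 3.1(b) and 5.1(a) give $\Delta\ge c/q$, so $q_k\to\infty$. Call $k$ *good* if $T_k<T_1$. At a good index, $\Delta\ge c$ and $q'\ge(1+c)q$.

*Step 1: the search lines miss the minimizer.* Put $\epsilon_k=(\log q_k)^{-2}$, and let $K$ be the first index with $\mu_K<\epsilon_K$. By hypothesis, $K>0$. Consider an index $k<K$.

If $k$ is good, Lemma 5.1(a) gives

$$\mu'\ge(1+c)\mu-\frac{C}{q|\ell|}.$$

Hence $\mathbb P_k(K=k+1)\le C/(q_k\epsilon_k)\le C\epsilon_k$.

If $k$ is not good, Lemma 5.1(b) gives

$$\mathbb P_k(K=k+1)\le C\epsilon_k\,\mathbb P_k(k+1\text{ is good}),$$

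and $\epsilon_k\le C\epsilon_{k+1}$. Summing over $k$, we obtain

$$\mathbb P(K<\infty)\le C\,\mathbb E\sum_{k\text{ good}}\epsilon_k\le C\sum_{i\ge0}(\log q_0+ci)^{-2}\le\frac{C}{\log q_0}.$$

*Step 2: $q_k\le k^{2+o(1)}$ almost surely on $\{K=\infty\}$.* For large $i$, let $k_i$ be the first index with $q_k\ge2^i$, and put $n_i=\lfloor2^{i/2}i^{-6}\rfloor$. For $j\ge k_i$, Lemma 5.1(a) gives $\mathbb E_j\sin\phi_j\le Ci2^{-i/2}$. By Markov's inequality and the Borel–Cantelli lemma, almost surely

$$\sum_{k_i\le j<k_i+n_i}\sin\phi_j\le i^{-3}\tag{22}$$

for all large $i$.

On $\{K=\infty\}$ we have $\|x_{k_i}\|\ge\nu_{k_i-1}\ge i^{-2}f_{k_i-1}^{1/p}$. Thus $q_{k_i}\le Ci^{2(p-2)}2^i$ and $\mu_{k_i}\ge ci^{-2}$. By (22) and Lemma 5.1(a), for large $i$,

$$\|x_{k_i+n_i}\|\ge\nu_{k_i+n_i}\ge ci^{-2}f_{k_i}^{1/p}.$$

Therefore $q_{n_i}\le q_{k_i+n_i}\le Ci^{4(p-2)}2^i$. Since $n_{i+1}/n_i\to\sqrt2$, the claim follows.

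*Step 3: $q_k\ge k^{2-o(1)}$ almost surely.* Consider the band $2^i\le q<2^{i+1}$, with $i$ large. It contains at most $C$ good indices.

Let $\kappa$ be a small constant. Suppose that $T_1\le T\le\kappa\sqrt{q/i}$ and $|\ell|\ge\sigma/i$. Then $|b|\ge cq/(iT)$, and (9) gives

$$\frac T{T'}\le\frac{T|\cos\psi|+T/|b|}{\sin\psi}\le(\sigma+C\kappa^2)\big(1+O(1/T_1)\big)\le\frac{1+\sigma}2,$$

if $\kappa$ is small and $T_1$ is large. At each such index, the event $|\ell|\ge\sigma/i$ has conditional probability $1-1/i$.

Start from an index in the band that is not good. With probability at least $(1-1/i)^{Ci}\ge c$, within $Ci$ iterations the run either leaves the band or reaches $T>\kappa\sqrt{q/i}$. In the latter case, the next index is good with probability at least $c(i2^i)^{-1/2}$, by Lemma 5.1(b).

The expected time spent in the band is consequently at most $Ci^{3/2}2^{i/2}$. By Markov's inequality and the Borel–Cantelli lemma, this time is almost surely at most $i^42^{i/2}$ for all large $i$. Summing over the bands gives $k\le q_k^{1/2+o(1)}$. □

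For example, let $f=(x^TAx)^2$ with $A\succ0$, and take $\delta=0.01$, $\sigma=0.1$ and any $t>0$. Let $x_0$ be a small multiple of a vector that is not an eigenvector of $A$. Then Theorems 4.4 and 5.2 both apply. The error of MLS-DL is $k^{-4+o(1)}$ with high probability, while that of TMLS-DL is $\exp(-\Theta(\sqrt k))$ in probability.

## 6. Conclusions

At the degenerate minimizers of Assumption 3.1, the third term of TMLS-DL changes the order of convergence. With a fixed DL parameter and uniformly random Wolfe errors, the two-term methods started at a nondegenerate point near the minimizer have a polynomial rate with high probability. The three-term method needs only a polylogarithmic expected number of iterations. Theorem 3.2 shows that this gain does not hold for every choice of Wolfe steps.

The exact order $\exp(-\Theta(\sqrt k))$ has been proved only for polynomials. It remains to determine the order for general functions satisfying Assumption 3.1, to treat singular Hessians of nonzero rank, and to analyze the deterministic line searches used in software.
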